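\documentclass[reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[A short proof of the derivation lemma]{A short proof of the derivation lemma for geodesic image matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Image matching, Lipschitz domain, one-sided shape derivative, geodesic, initial momentum}
\subjclass[2020]{Primary: 49Q12; Secondary: 28A75, 58D05}

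\begin{abstract}
Vialard's derivation lemma computes the one-sided derivative of the correlation of two
piecewise Lipschitz images when one of them is carried by a Lipschitz flow, whatever the
relative position of their discontinuities. We prove it, in every dimension, by one change
of variable and dominated convergence. The deepest tool is Rademacher's theorem. The
argument also covers perturbations of the identity that are not flows, and so leads directly
to the decomposition of the initial momentum into a regular and a singular part.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the matching of discontinuous images by large deformation
diffeomorphisms. In the model of Vialard \cite{Via08}, an image $I_0$ is brought close to a
target $I_{targ}$ by a diffeomorphism $\phi$ of its domain and a diffeomorphism $\eta$ of its
grey levels. One minimizes a deformation cost plus the attachment term
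\[
\|\eta\circ I_0\circ\phi^{-1}-I_{targ}\|_{L^2}^2 .
\]
To write the optimality conditions, one has to differentiate integrals
$\int (f\circ\phi_t^{-1})\,g$ in which both $f$ and $g$ have jumps. Geodesics for more regular
images were studied in \cite{TY05}, and planar curves in \cite{GTY06}. For piecewise Lipschitz
images in any dimension, the derivative is given by the main result of \cite{Via08}, the
\emph{derivation lemma} (Lemma~1 there for domains, Theorem~1 for images). The difficulty is
that the two jump sets may meet in a complicated set of positive surface measure.

The proof in \cite{Via08} first follows a moving Lipschitz graph by means of a Lipschitz
implicit function theorem and $C^1$ barriers. It then treats a $C^1$ domain by flattening its
boundary and changing coordinates until both boundaries are graphs over one hyperplane.
Lipschitz domains are reached by a Whitney-type approximation and a stability estimate.
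Santambrogio and Vialard \cite{SV08,VS09} later extended the lemma to functions of bounded
variation, using the theory of that space and approximation within it. (For those two papers
we rely on their published summaries, and we do not reprove their extension.) The case of a
set and its own translates is the derivative of the covariogram, known for sets of finite
perimeter \cite{Gal11,KR17}. One-sided shape derivatives also occur for integrands that jump
across the faces of a mesh \cite{Ber23}.

The proof given here never describes the moving boundary. We stay in a chart of the initial
domain and stretch the vertical distance to its boundary by the factor $1/t$. The difference
quotient becomes the integral of a bounded function over a fixed bounded set, and this
function converges almost everywhere. The second domain enters only through the one-sided
limits of its indicator. No domain, function or vector field is approximated, and we need
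neither an implicit function theorem, nor the Jacobian of the flow, nor the Stokes formula,
nor any result on $BV$ functions.

Both ingredients have a history. The stretching is a version, in graph coordinates, of the
local magnification used by Khmaladze and Weil to differentiate sets \cite{Khm07,KW13}. The
one-sided limits come from the classical fact that two rectifiable hypersurfaces have the same
tangent plane at almost every common point \cite[Chapter~2]{AFP00}. We prove the case we need
from the vanishing of a gradient on a level set, which \cite{Via08} also uses in its flat model
case. Our contribution is to show that these two observations are enough.

Section~\ref{frame} fixes the notation. Section~\ref{statement} states the lemma and deduces
its version for images, and Section~\ref{energy} applies it to the geodesic equations. The
proof of the lemma is in Section~\ref{proofs}, which does not depend on Section~\ref{energy}
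or on the appendix.

\section{Framework and notation}\label{frame}

\subsection{Domains and images}

Let $n\ge1$. We write $\mu$ for the Lebesgue measure on $\R^n$ and $\sigma$ for
$\mathcal H^{n-1}$. As in \cite{Via08}, a \emph{Lipschitz domain} is a set $U$ lying between a
Lipschitz open set and its closure; all our domains are bounded. Thus $\partial U$ is covered
by finitely many \emph{charts} $(W,\rho)$. Here $W$ is open,
\[
\rho(x,z)=z-u(x)
\]
in some orthonormal coordinates $(x,z)\in\R^{n-1}\times\R$, the function $u$ is Lipschitz on
$\R^{n-1}$, and in $W$ the interior, boundary and exterior of $U$ are given by $\rho<0$,
$\rho=0$ and $\rho>0$. In particular $\mu(\partial U)=0$.

Rademacher's theorem says that a locally Lipschitz function is differentiable almost
everywhere. If $u$ is differentiable at $x$, then $\rho$ is differentiable at $p=(x,u(x))$, with
$\nabla\rho(p)=(-\nabla u(x),1)$. The outer normal and the surface measure are
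\begin{equation}\label{normal}
\nu_U(p)=\frac{\nabla\rho(p)}{|\nabla\rho(p)|},\qquad d\sigma(p)=|\nabla\rho(p)|\,dx .
\end{equation}
See \cite[Chapter~3]{EG92} for these facts. When $n=1$, $\sigma$ is the counting measure and
there is no variable $x$.

\begin{defi}\label{traces}
A function $h:\R^n\to\R$ \emph{has traces on} $\partial U$ if, for $\sigma$-a.e.\
$p\in\partial U$, there are numbers $h^+(p)$ and $h^-(p)$ such that
\[
\lim_{t\to0^+}h(\gamma(t))=h^\pm(p)
\quad\text{whenever }\gamma(t)=p+t\xi+o(t)\text{ and }\pm\ip{\xi}{\nu_U(p)}>0 .
\]
\end{defi}

Continuous functions have traces, and so do sums and products of functions that have traces.

Let $M\subset\R^n$ be a bounded $C^1$ open set. The space of images $\Img(M)$ consists of the
functions $f=\sum_i f_i\one_{U_i}$, where $(U_i)$ is a finite partition of $M$ into Lipschitz
domains and each $f_i$ is Lipschitz on $\R^n$. Images are thus extended by zero outside $M$. We
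write $\nabla f=\sum_i\one_{U_i}\nabla f_i$.

\subsection{Deformations}

\begin{defi}
Let $X$ be a continuous vector field on $\R^n$. A \emph{deformation with velocity} $X$ is a
family $(\phi_t)_{t\ge0}$ of bi-Lipschitz homeomorphisms of $\R^n$ such that $\phi_0=Id$ and
\begin{equation}\label{velocity}
\phi_t(y)=y+tX(y)+o(t),\qquad \phi_t^{-1}(y)=y-tX(y)+o(t)
\end{equation}
as $t\to0^+$, locally uniformly in $y$.
\end{defi}

The flow of a Lipschitz field $X$, which is the case considered in \cite{Via08}, is such a
deformation. Indeed it is bi-Lipschitz by Gronwall's inequality, and
$\phi_t^{\pm1}(y)=y+\int_0^{\pm t}X(\phi_s(y))\,ds$.

Given $X$, we set
\[
\tilde h(y)=\lim_{\epsilon\to0^+}h(y+\epsilon X(y)),
\]
with the value $0$ where there is no limit. If $h$ has traces on $\partial U$, then for
$\sigma$-a.e.\ $p\in\partial U$,
\begin{equation}\label{tilde}
\tilde h(p)=\lim_{t\to0^+}h(\phi_t(p))=h^\pm(p)\qquad\text{if }\pm\ip{X(p)}{\nu_U(p)}>0 .
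\end{equation}
In the formulas below $\tilde h$ is always multiplied by the normal component of $X$. It
therefore makes no difference whether the limit is taken along the half-line, as in
\cite[Lemma~1]{Via08}, or along the trajectory, as in \cite[Theorem~1]{Via08}.

\section{The derivation lemma}\label{statement}

\begin{lm}[Derivation lemma]\label{main}
Let $U,V$ be Lipschitz domains and $(\phi_t)$ a deformation with velocity $X$. Let $f$ be
Lipschitz and $g$ continuous on $\R^n$. Then
\[
\frac{d}{dt}\Big|_{t=0^+}\int_{\phi_t(U)}(f\circ\phi_t^{-1})\,g\,\one_V\,d\mu
=-\int_U\ip{\nabla f}{X}\,g\,\one_V\,d\mu
+\int_{\partial U}\ip{X}{\nu_U}\,fg\,\widetilde{\one_{\bar V}}\,d\sigma .
\]
\end{lm}

For $f=g=1$ this is the right derivative of $\mu(V\cap\phi_t(U))$. Since $\bar V$ is a Lipschitz
domain and $\one_V=\one_{\bar V}$ almost everywhere, the lemma follows from the next two
propositions with $h=g\one_{\bar V}$. They are proved in Section~\ref{proofs}.

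\begin{prop}\label{two}
Let $U,V$ be Lipschitz domains. Then $\nu_V=\pm\nu_U$ at $\sigma$-a.e.\ point of
$\partial U\cap\partial V$, and $\one_V$ has traces on $\partial U$. So does $\one_V\circ\Phi$,
for every $C^1$ diffeomorphism $\Phi$ of $\R^n$.
\end{prop}

\begin{prop}\label{one}
Let $U$, $f$ and $(\phi_t)$ be as in Lemma~\ref{main}. Let $h$ be bounded, measurable and
compactly supported, with traces on $\partial U$. Then
\[
\frac{d}{dt}\Big|_{t=0^+}\int_{\phi_t(U)}(f\circ\phi_t^{-1})\,h\,d\mu
=-\int_U\ip{\nabla f}{X}\,h\,d\mu+\int_{\partial U}\ip{X}{\nu_U}\,f\tilde h\,d\sigma .
\]
\end{prop}

We now pass to images. Let $f=\sum_if_i\one_{U_i}\in\Img(M)$ and $\Sigma=\bigcup_i\partial U_i$.
For $p\in\Sigma$, put $\nu(p)=\nu_{U_i}(p)$, where $i$ is the first index with
$p\in\partial U_i$. By Proposition~\ref{two}, $\nu=\pm\nu_{U_j}$ almost everywhere on each
$\partial U_j$, and $f$ has traces there. We label them so that $f^\pm$ is the trace on the side
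of $\pm\nu$. The jump set is $J_f=\{p\in\Sigma: f^+(p)\ne f^-(p)\}$. The jump $(f^+-f^-)\nu$ is
unchanged when $\nu$ is reversed.

\begin{theo}\label{images}
Let $f,g\in\Img(M)$ and let $(\phi_t)$ be a deformation with velocity $X$, for instance the flow
of a Lipschitz field. Then
\begin{equation}\label{formula}
\frac{d}{dt}\Big|_{t=0^+}\int_M(f\circ\phi_t^{-1})\,g\,d\mu
=-\int_M\ip{\nabla f}{X}\,g\,d\mu-\int_{J_f}(f^+-f^-)\,\tilde g\,\ip{\nu}{X}\,d\sigma .
\end{equation}
More generally, $g$ may be any bounded measurable function that vanishes outside $M$ and has
traces on the boundaries $\partial U_i$ of the partition of $f$.
\end{theo}

\begin{proof}
Every $g\in\Img(M)$ has such traces by Proposition~\ref{two}. The jump of $f_i\one_{U_i}$ is
$-f_i\nu_{U_i}$ on $\partial U_i$ and zero elsewhere. Hence
\[
(f^+-f^-)\nu=-\sum_i\one_{\partial U_i}\,f_i\,\nu_{U_i}\qquad\sigma\text{-a.e.\ on }\Sigma .
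\]
Apply Proposition~\ref{one} to $U_i$, $f_i$ and $h=g$, and sum over $i$.
\end{proof}

\begin{rem}
The extension of $f$ by zero gives a meaning to $f\circ\phi_t^{-1}$ for every $X$, and $J_f$ may
accordingly meet $\partial M$. If $\phi_t$ preserves $M$, then $\ip{\nu}{X}=0$ almost everywhere
on $\partial M$, and only the jumps inside $M$ contribute.
\end{rem}

\section{Minimizers of the energy}\label{energy}

The lemma was designed to give the structure of the initial momentum
\cite[Theorem~2]{Via08}. We include this application because Theorem~\ref{images} applies as it
stands to the variations that occur, although they need not be flows.

Let $\cV$ be a Hilbert space of vector fields vanishing on $\partial M$, continuously embedded
in $C^1(\bar M,\R^n)$. We extend these fields to compactly supported $C^1$ fields on $\R^n$ by a
fixed bounded linear operator. Let $\cS$ be a Hilbert space continuously embedded in
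$C^1_b(\R)$. The reproducing kernels are denoted by $k_\cV$ and $k_\cS$. For
$(v,s)\in H=L^2([0,1],\cV\times\cS)$, let $\phi_{t,t'}$ and $\eta_{t,t'}$ be the flows of $v$ and
$s$ from time $t$ to time $t'$. We use two standard facts: these flows are $C^1$
diffeomorphisms, and they converge locally uniformly when $(v,s)$ converges weakly in $H$
\cite[Chapter~8]{You10}. Put $I^s_t=\eta_{0,t}\circ I_0\circ\phi_{1,0}$ on $M$ and, for
$\lambda,\beta>0$,
\[
\mathcal J(v,s)=\frac\lambda2\int_0^1\|v_t\|_\cV^2\,dt+\frac\beta2\int_0^1\|s_t\|_\cS^2\,dt
+\int_M|I_1^s-I_{targ}|^2\,d\mu .
\]

\begin{theo}\label{geodesic}
Let $I_0,I_{targ}\in\Img(M)$ and $\Gamma=J_{I_0}\cap M$. Then $\mathcal J$ attains its minimum on
$H$. For each minimizer there are bounded measurable functions $p_a:M\to\R^n$,
$p_b:\Gamma\to\R^n$ and $p_c:M\to\R$ such that, for a.e.\ $t$,
\begin{align}
\beta s_t&=\int_Mp_c(y)\,\eta_{t,1}'(I_t^s(y))\,k_\cS(I_t^s(y),\cdot)\,d\mu(y),\label{eqs}\\
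\lambda v_t&=\int_Mk_\cV(\phi_{0,t}(x),\cdot)\,[d\phi_{0,t}]_x^{-1*}p_a(x)\,d\mu(x)
+\int_\Gamma k_\cV(\phi_{0,t}(x),\cdot)\,[d\phi_{0,t}]_x^{-1*}p_b(x)\,d\sigma(x).\label{eqv}
\end{align}
Moreover $p_b$ is normal to $\Gamma$, and
\begin{equation}\label{pac}
p_c=-2(I_1^s-I_{targ}),\qquad
p_a=-(\Jac\phi_{0,1})\,(p_c\circ\phi_{0,1})\,\nabla(\eta_{0,1}\circ I_0).
\end{equation}
\end{theo}

\begin{proof}
A minimizing sequence is bounded, so a subsequence converges weakly. Since $I_0$ is continuous
outside a null set, the corresponding images $I^s_1$ converge boundedly and almost everywhere.
The norms are weakly lower semicontinuous, so the limit is a minimizer.

Fix a minimizer and define $p_a,p_c$ by \eqref{pac}. Replace $s$ by $s+\epsilon q$. By
Lemma~\ref{perturb} of the appendix and the chain rule, the derivative of $\eta_{0,1}(z)$ at
$\epsilon=0$ is $\int_0^1\eta_{t,1}'(\eta_{0,t}(z))\,q_t(\eta_{0,t}(z))\,dt$, locally uniformly
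in $z$. Differentiating $\mathcal J$ under the integral sign gives \eqref{eqs}.

Now replace $v$ by $v+\epsilon w$. By the same lemma, $\Phi=\phi_{0,1}$ becomes
$\Phi\circ\chi_\epsilon$, where $(\chi_\epsilon)$ is a deformation with velocity
\begin{equation}\label{Xw}
X_w(x)=\int_0^1[d\phi_{0,t}]_x^{-1}\,w_t(\phi_{0,t}(x))\,dt .
\end{equation}
The maps $\Phi$ and $\chi_\epsilon$ preserve $M$, and $X_w=0$ on $\partial M$. On $M$, put
$f=\eta_{0,1}\circ I_0$, $g=I_{targ}\circ\Phi$ and $m=\Jac\Phi$, and extend these functions by
zero. The attachment term is
\[
A(\epsilon)=\int_M\big(f^2\circ\chi_\epsilon^{-1}-2(f\circ\chi_\epsilon^{-1})\,g+g^2\big)\,m\,d\mu .
\]
The functions $f$ and $f^2$ belong to $\Img(M)$, and inside $M$ they jump only on $\Gamma$. The
functions $m$ and $mg$ have traces by Proposition~\ref{two}. Since $p_a=2m(f-g)\nabla f$,
Theorem~\ref{images} gives
\[
A'(0^+)=-\int_M\ip{p_a}{X_w}\,d\mu
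-\int_\Gamma m\,(f^+-f^-)(f^++f^--2\tilde g)\,\ip{\nu}{X_w}\,d\sigma .
\]
Here $\tilde g$ depends on $w$, but $|\tilde g|\le\sup|g|$. Minimality in the directions $w$ and
$-w$ therefore shows that the linear form
\[
L(w)=\lambda\int_0^1\ip{v_t}{w_t}_\cV\,dt-\int_M\ip{p_a}{X_w}\,d\mu
\]
satisfies $|L(w)|\le C\int_\Gamma|\ip{\nu}{X_w}|\,d\sigma$, with $C$ independent of $w$. By the
Hahn--Banach theorem in $L^1(\Gamma,\sigma)$, there is $b\in L^\infty(\Gamma,\sigma)$ such that
$L(w)=\int_\Gamma b\,\ip{\nu}{X_w}\,d\sigma$ for all $w$. Put $p_b=b\nu$. Then \eqref{Xw} and the
reproducing property give \eqref{eqv}.
\end{proof}

The Hahn--Banach step plays the part of the convexity lemma of \cite{GTY06} used in
\cite{Via08}.

\section{Conclusion}

The derivation lemma splits into a statement about two fixed boundaries
(Proposition~\ref{two}) and a statement about one moving boundary (Proposition~\ref{one}). Once
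they are separated, the two boundaries need not be graphs in the same coordinates, and only the
expansion \eqref{velocity} of the motion matters. We have not revisited the study of the
Hamiltonian equations in the second part of \cite{Via08}, which starts from a given momentum
and does not use the lemma.

\section{Proof of the lemma}\label{proofs}

We first recall that a locally Lipschitz function $w$ on $\R^{n-1}$ satisfies
\begin{equation}\label{zero}
\nabla w=0\quad\text{almost everywhere on }\{w=0\}.
\end{equation}
Indeed, on a line parallel to the $i$-th axis, the zeros of $w$ at which $\partial_iw$ exists
and is nonzero are isolated, hence countable. Fubini's and Rademacher's theorems give
\eqref{zero}.

\begin{proof}[Proof of Proposition~\ref{two}]
Outside $\partial V$ the function $\one_V$ is locally constant. So it suffices to consider the
points of $\partial U\cap\partial V\cap W\cap W'$, where $(W,\rho)$ is a chart of $U$ and
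$(W',\tau)$ is a chart of $V$. We use the coordinates of the first chart and put
$w(x)=\tau(x,u(x))$. At $\sigma$-almost every such point $p=(x,u(x))$:
\begin{itemize}
\item $u$ is differentiable at $x$;
\item $\tau$ is differentiable at $p$ and $\nabla\tau(p)\ne0$, since this holds $\sigma$-a.e.\ on
$\partial V\cap W'$;
\item $\nabla w(x)=0$, by \eqref{zero}, since $w(x)=\tau(p)=0$.
\end{itemize}
The chain rule gives $\nabla_x\tau(p)+c\,\nabla u(x)=0$, where $c=\partial_z\tau(p)$. This means
that $\nabla\tau(p)=c\,\nabla\rho(p)$, so $c\neq0$ and $\nu_V(p)=\pm\nu_U(p)$. If
$\gamma(t)=p+t\xi+o(t)$, then
\[
\tau(\gamma(t))=ct\,\ip{\nabla\rho(p)}{\xi}+o(t).
\]
For small $t>0$, the value $\one_V(\gamma(t))$ is therefore $1$ if $c\ip{\xi}{\nu_U(p)}<0$ and
$0$ if $c\ip{\xi}{\nu_U(p)}>0$. So $\one_V$ has traces.

For $\one_V\circ\Phi$, the same argument applies with $\Phi^{-1}(V)$, $\Phi^{-1}(W')$ and
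$\tau\circ\Phi$ in place of $V$, $W'$ and $\tau$. The second item still holds because $d\Phi$ is
invertible and $\Phi^{-1}$ preserves $\sigma$-null sets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{one}]
Since $\phi_t(\partial U)$ is $\mu$-null, we may take $U$ open. Write $\psi_t=\phi_t^{-1}$. By
\eqref{velocity} there is $K$ such that $|\psi_t(y)-y|\le Kt$ for $y\in\supp h$ and small $t$.
The difference quotient to be studied is
\[
\int\frac{f\circ\psi_t-f}{t}\,(\one_U\circ\psi_t)\,h\,d\mu+B_t(fh),
\qquad\text{where}\quad B_t(k)=\frac1t\int(\one_U\circ\psi_t-\one_U)\,k\,d\mu .
\]
The first integrand is bounded by $K\Lip(f)|h|$. It tends to $-\ip{\nabla f}{X}\one_Uh$ at each
point outside $\partial U$ where $f$ is differentiable. This gives the volume term, and it
remains to prove that
\begin{equation}\label{layer}
\lim_{t\to0^+}B_t(k)=\int_{\partial U}\ip{X}{\nu_U}\,\tilde k\,d\sigma
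\end{equation}
for every bounded measurable $k$ with compact support and with traces on $\partial U$.

If $\supp k$ misses $\partial U$, then $B_t(k)=0$ for small $t$ and \eqref{layer} is clear. By a
partition of unity we may thus assume that $\supp k\subset W$ for a chart $(W,\rho)$ of $U$. Then
also $\psi_t(\supp k)\subset W$ for small $t$. Let $e=(0,1)$ be the vertical unit vector of the
chart, and substitute
\[
y=p+tr\,e,\qquad p=(x,u(x)),\qquad (x,r)\in\R^{n-1}\times\R .
\]
On each vertical line this is an affine change of variable, with $\rho(y)=tr$. By Fubini's
theorem,
\begin{equation}\label{stretch}
B_t(k)=\int_{\R^{n-1}}\int_\R
\big(\one_{\{\rho(\psi_t(y))<0\}}-\one_{\{r<0\}}\big)\,k(y)\,dr\,dx .
\end{equation}

\emph{Domination.} If $k(y)\ne0$, then $x$ lies in the projection of $\supp k$, and
$|\rho(\psi_t(y))-tr|\le\Lip(\rho)Kt$. The two indicators then agree unless
$|r|\le\Lip(\rho)K$. So the integrand is bounded by $\sup|k|$ and vanishes outside a bounded set
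independent of $t$.

\emph{Pointwise limit.} For almost every $x$, the function $\rho$ is differentiable at $p$ and
the traces $k^\pm(p)$ exist. Fix such an $x$ and any $r$, and put $a=\ip{\nabla\rho(p)}{X(p)}$.
By \eqref{velocity} and the continuity of $X$,
\[
\psi_t(y)=p+t\,(re-X(p))+o(t),\qquad\text{hence}\qquad\rho(\psi_t(y))=t\,(r-a)+o(t).
\]
Also $k(y)\to k^\pm(p)$ if $\pm r>0$, because $\ip{e}{\nu_U(p)}>0$. For $r\notin\{0,a\}$, the
integrand of \eqref{stretch} therefore tends to
\[
k^+(p)\,\one_{\{0<r<a\}}-k^-(p)\,\one_{\{a<r<0\}} .
\]
The integral of this function in $r$ is $a\,k^+(p)$ if $a\ge0$ and $a\,k^-(p)$ if $a\le0$. By
\eqref{tilde}, it equals $a\,\tilde k(p)$ in both cases. Finally $a\,dx=\ip{X}{\nu_U}\,d\sigma$ by
\eqref{normal}, and dominated convergence gives \eqref{layer}.
\end{proof}

\section{Appendix: perturbation of a flow}

The following variation formula is classical (see \cite[Chapter~8]{You10}). It is used only in
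Section~\ref{energy}, and we recall its proof to record that the expansion is locally uniform.

\begin{lm}\label{perturb}
Let $v,w\in L^2([0,1],\cV)$, and let $\phi_{0,t}$ and $\phi_{0,t}^\epsilon$ be the flows of $v$
and $v+\epsilon w$. Then $\chi_\epsilon=\phi_{0,1}^{-1}\circ\phi_{0,1}^\epsilon$ is a deformation
with the velocity $X_w$ of \eqref{Xw}. The same holds on $\R$ with $\cS$ in place of $\cV$.
\end{lm}

\begin{proof}
By Gronwall's inequality the flows and their inverses have bounded differentials, so
$\chi_\epsilon$ is bi-Lipschitz. The field $Y_t(x)=[d\phi_{0,t}]_x^{-1}w_t(\phi_{0,t}(x))$ is
continuous in $x$ and bounded by $C\|w_t\|$. In particular $X_w=\int_0^1Y_t\,dt$ is continuous.
Define an absolutely continuous curve $c$ by $\phi_{0,t}(c(t))=\phi_{0,t}^\epsilon(x)$.
Differentiating this identity gives $\dot c(t)=\epsilon Y_t(c(t))$ for a.e.\ $t$. Hence
$c(t)=x+O(\epsilon)$ uniformly in $t$ and $x$, and
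\[
\chi_\epsilon(x)-x-\epsilon X_w(x)=\epsilon\int_0^1\big(Y_t(c(t))-Y_t(x)\big)\,dt .
\]
Each $Y_t$ is uniformly continuous on compact sets, so the right side is $o(\epsilon)$ locally
uniformly in $x$, by dominated convergence in $t$. Taking
$x=\chi_\epsilon^{-1}(y)=y+O(\epsilon)$ gives the expansion of the inverse.
\end{proof}

\end{document}
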